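\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Dm}{\Delta^{\rm m}}
\newcommand{\Dc}{\Delta^{\rm c}}

\begin{document}
\title{Monotonic algorithms for nonlinear optimal control: existence and non-existence of the update for small values of the parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A monotonic algorithm defines the next control through an implicit update coupled with the state equation. For linear state equations and costs concave in the state, both nonlinear in the control, Salomon and Turinici solved this system when a parameter $\theta$ is large enough. We study small values of $\theta$, assuming that the control acts through bounded operators and that the state obeys an a priori bound. Under a Lipschitz condition, there is a unique solution once $\theta$ exceeds the semiconvexity constant of the Hamiltonian, and this bound is optimal. For finitely many controls and a Hamiltonian bounded below, a solution exists for \emph{every} $\theta>0$ in three cases: the coordinatewise update with $C^1$ data, if $\theta$ may vary with time and coordinate in an arbitrarily short interval; the same update with constant $\theta$ and data analytic in the control; the original mean value update with analytic data and one or two controls. The last statement fails for one control with $C^\infty$ data, and for three or more controls with analytic data. Under growth and Lipschitz assumptions, small values of $\theta$ with a suitable choice of roots and directions produce approximate Pontryagin extremals.
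\end{abstract}

\section{Introduction}

This paper deals with the nonlinear evolution system that must be solved at each step of a monotonic algorithm. Such an algorithm decreases a cost functional $J$ by passing from a control $v$ to a control $v'$ that satisfies
\begin{equation}\label{eq:intro}
\Delta\big(v'(t)-v(t);t,X_{v'}(t)\big)=-\theta\,\big(v'(t)-v(t)\big).
\end{equation}
Here $\Delta$ is a divided difference of the Hamiltonian $H$ with respect to the control, $1/\theta$ plays the role of a step size, and $X_{v'}$ is the state driven by the \emph{unknown} control. If the state equation is linear and the cost is concave in the state, any solution satisfies $J(v')\le J(v)-\theta\|v'-v\|_{L^2}^2$, whatever $\theta>0$. The step size is thus limited only by the solvability of \eqref{eq:intro}.

These procedures go back to Krotov (see the survey \cite{MP}) and became standard in quantum control with \cite{TKO,ZR,MT}. For bilinear models with a quadratic penalty the update is explicit; well-posedness and convergence for a Schr\"odinger equation are proved in \cite{BS}. For polynomial interactions, Lapert, Tehini, Turinici and Sugny \cite{LTTS} raised the degree of the penalty so that the update equation has a real root for each frozen state, and followed a root numerically.

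A general nonlinear dependence on the control was treated by Salomon and Turinici. Their main result \cite[Theorem 3.5]{ST} assumes $C^2$ data with bounded second derivatives in the control. It gives, for each $v$, a threshold $\theta^\star$ above which \eqref{eq:intro} has a solution, and shows that the algorithm can stop only at a critical point. The threshold comes from two nested contraction arguments.

A lower bound on the parameter, in terms of the second derivative of the interaction, also appears in the later work \cite{RNK}. The recent monotone method of \cite{CPSA} has no step size, but it concerns control-affine systems and leaves aside the well-posedness of its closed loop. For a frozen state, \eqref{eq:intro} is a discrete gradient equation, and Ehrhardt, Riis, Ringholm and Sch\"onlieb \cite{ERRS} proved that such equations have a root for every step size, for instance under coercivity. This does not settle \eqref{eq:intro}: the root may jump when the state moves, and a differential equation with a discontinuous feedback may have no solution. We know of no earlier existence theorem for \eqref{eq:intro} in the range of $\theta$ where the root is not unique.

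We obtain the following results, for bounded control operators and under an a priori bound on the state (Section~\ref{sec:setting}).
\begin{itemize}
\item If $H+\kappa|w|^2$ is convex in the control variable $w$ and $\nabla_wH$ is locally Lipschitz in the state, there is a unique solution for all $\theta>\kappa$ (Theorem~\ref{thm:main}). There may be none for $\theta=\kappa$ (Theorem~\ref{thm:sharp}).
\item Let $H$ be bounded below, with $m$ scalar controls. If $H$ is analytic in $w$, there is a solution for every $\theta>0$. This holds for the mean value formula of \cite{ST} when $m\le2$, and for the coordinatewise formula for all $m$. For data that are only $C^1$, the coordinatewise system remains solvable if the parameter may vary, with time and coordinate, in an interval $[\theta,\theta+\delta]$, however short. The coordinatewise results extend to infinitely many controls under a weak continuity assumption (Theorem~\ref{thm:main}).
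\item The mean value system may have no solution for \emph{any} $\theta\in(0,1]$, with $H$ bounded below and either $C^\infty$ with $m=1$, or analytic in $w$ with $m\ge3$ (Theorem~\ref{thm:sharp}).
\item With $\theta>\kappa$ the algorithm cannot leave a critical point. With small $\theta$, suitable roots and suitable directions, it reaches the Pontryagin minimum condition up to any tolerance, under growth and Lipschitz assumptions (Theorem~\ref{thm:iter}).
\end{itemize}

The existence proof retains only the roots that survive perturbations of the state. In the theory of implicit equations this idea is due to Ricceri \cite{Ri} and to Bielawski and G\'orniewicz \cite{BG}. We combine it with the continuous selection method of \cite{AC,BC}. Our contribution is to find such roots for the monotonic updates, including cases where the roots form a continuum, and to show that the system can be unsolvable outside these cases.

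Section~\ref{sec:setting} fixes the framework. Section~\ref{sec:mono} describes the algorithms and contains the theorems and their proofs. Section~\ref{sec:ex} applies them to two models from quantum control.

\section{Problem formulation}\label{sec:setting}

Let $E$ and $\V$ be real separable Hilbert spaces; complex spaces are regarded as real ones. We write $w\cdot w'$ and $|w|$ in $E$, and $\langle X,X'\rangle$ and $\|X\|$ in $\V$. A \emph{control} is a bounded measurable function $v:[0,T]\to E$, and $\|v\|_2$ is its $L^2$ norm. We wish to minimize
\[
J(v)=\int_0^TF\big(t,v(t),X_v(t)\big)\,dt+G\big(X_v(T)\big),
\]
where the state $X_v$ solves
\begin{equation}\label{eq:state}
\partial_tX+\big(A_0(t)+A_1(t,v(t))\big)X=B(t,v(t)),\qquad X(0)=X_0 .
\end{equation}
The following hypotheses hold throughout.
\begin{itemize}
\item[(H1)] The possibly unbounded operators $-A_0(t)$ generate an evolution operator $S(t,s)$, $0\le s\le t\le T$, which is strongly continuous together with its adjoint. Any $C^0$ semigroup qualifies.
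\item[(H2)] $A_1(t,w)\in\mathcal L(\V,\V)$ and $B(t,w)\in\V$ are $C^1$ in $w$, $F$ is $C^1$ in $(w,X)$, and $G$ is $C^1$. The functions $A_1X$, $B$, $F$ are measurable in $t$. Moreover $A_1$, $B$, $F$ and their first derivatives are bounded on bounded sets, uniformly in $t$.
\item[(H3)] $F$ and $G$ are concave in $X$.
\end{itemize}
With $f(t,w,X)=B(t,w)-A_1(t,w)X$, the state is the unique solution in $C([0,T];\V)$ of
\begin{equation}\label{eq:mild}
X_v(t)=S(t,0)X_0+\int_0^tS(t,s)f\big(s,v(s),X_v(s)\big)\,ds .
\end{equation}

With large steps the closed loop could blow up. To exclude this, we call $R$ an \emph{a priori radius} for $(v,\theta)$ if, for every control $u$,
\begin{equation}\label{eq:radius}
J(u)+\theta\|u-v\|_2^2\le J(v)\quad\Longrightarrow\quad\max_t\|X_u(t)\|<R .
\end{equation}

\begin{rem}
Such a radius exists for all $v$ and all $\theta>0$ if the states are bounded independently of the control, as for a Schr\"odinger equation. By Gronwall's lemma it also exists if $J$ is bounded below and $\|A_1(t,w)\|+\|B(t,w)\|\le C(1+|w|^2)$. This growth is automatic when the second derivatives in $w$ are bounded, as in \cite{ST}.
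\end{rem}

\begin{rem}
Hypothesis (H2) excludes unbounded control operators, such as the one in the mean field game example of \cite{ST}. In that example the update is explicit and does not involve the new state.
\end{rem}

\section{Monotonic algorithms}\label{sec:mono}

\subsection{The increment of the cost and its factorizations}

The adjoint state $Y_v\in C([0,T];\V)$ is defined by
\[
Y_v(t)=S(T,t)^*\nabla G(X_v(T))+\int_t^TS(s,t)^*\big[\nabla_XF(s,v,X_v)-A_1(s,v)^*Y_v\big]\,ds,
\]
and the Hamiltonian by
\[
H(t,X,Y,w)=\langle Y,f(t,w,X)\rangle+F(t,w,X).
\]
As usual, $\nabla J(v)(t)=\nabla_wH(t,X_v(t),Y_v(t),v(t))$. Once $v$ is fixed we abbreviate
\[
H_{t,X}(w)=H(t,X,Y_v(t),w).
\]
The next estimate is \cite[Lemma 3.1]{ST}; we check it for mild solutions.

\begin{lemma}\label{lem:incr}
For all controls $v$ and $v'$,
\[
J(v')-J(v)\le\int_0^T\big[H_{t,X_{v'}(t)}(v'(t))-H_{t,X_{v'}(t)}(v(t))\big]\,dt .
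\]
\end{lemma}

\begin{proof}
Put $z=X_{v'}-X_v$ and $g=f(\cdot,v',X_{v'})-f(\cdot,v,X_{v'})$. Then $z(t)=\int_0^tS(t,s)\big(g-A_1(s,v)z\big)ds$, and Fubini's theorem gives
\[
\int_0^T\langle Y_v,g-A_1z\rangle\,dt=\langle\nabla G(X_v(T)),z(T)\rangle+\int_0^T\langle\nabla_XF(t,v,X_v)-A_1^*Y_v,z\rangle\,dt .
\]
The terms containing $A_1$ cancel. By (H3),
\[
\int_0^T\langle Y_v,g\rangle\,dt\ge G(X_{v'}(T))-G(X_v(T))+\int_0^T\big[F(t,v,X_{v'})-F(t,v,X_v)\big]dt .
\]
It remains to add $\int_0^T[F(t,v',X_{v'})-F(t,v,X_{v'})]\,dt$ to both sides.
\end{proof}

We use two factorizations of the integrand. For $h\in E$, the \emph{mean value} formula of \cite{ST} is
\[
\Dm(h;t,X)=\int_0^1\nabla H_{t,X}\big(v(t)+\lambda h\big)\,d\lambda .
\]
Next, let $(e_j)_{j\ge1}$ be an orthonormal basis of $E$, finite or not. Write $h_j=h\cdot e_j$ and $p_j=v(t)+\sum_{i\le j}h_ie_i$, and let $\partial_j$ be the derivative along $e_j$. The \emph{coordinatewise} formula, due to Itoh and Abe \cite{IA}, is
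\[
\Dc_j(h;t,X)=\int_0^1\partial_jH_{t,X}\big(p_{j-1}+\lambda h_je_j\big)\,d\lambda .
\]
It is the one used for the two-field model in \cite[Section 4.3]{ST}. The two formulas agree when $E=\R$. In general,
\begin{equation}\label{eq:factor}
\Dm\cdot h=H_{t,X}(v(t)+h)-H_{t,X}(v(t)),\qquad
\Dc_j\,h_j=H_{t,X}(p_j)-H_{t,X}(p_{j-1}).
\end{equation}

\subsection{The two updates}

Let $\theta>0$ and $\delta\ge0$. We look for $v'=v+h$, where $h$ is bounded, measurable, and satisfies for almost every $t$ either
\begin{equation}\tag{M}\label{eq:M}
\Dm\big(h(t);t,X_{v+h}(t)\big)=-\theta\,h(t)
\end{equation}
or, for all $j$,
\begin{equation}\tag{C}\label{eq:C}
\Dc_j\big(h(t);t,X_{v+h}(t)\big)=-\theta_j(t)\,h_j(t)\quad\text{for some }\theta_j(t)\in[\theta,\theta+\delta].
\end{equation}
System \eqref{eq:M} is the one solved in \cite{ST} for large $\theta$. When $\delta=0$, the parameter in \eqref{eq:C} is the constant $\theta$.

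\begin{algo}\label{algo}
Choose a control $v^0$. For $k=0,1,\dots$:
\begin{enumerate}
\item compute $X_{v^k}$ and $Y_{v^k}$;
\item choose $\theta_k>0$ and $\delta_k\ge0$, and find a solution $h^k$ of \eqref{eq:M} or \eqref{eq:C} with $v=v^k$;
\item set $v^{k+1}=v^k+h^k$.
\end{enumerate}
\end{algo}

Let $\pi$ be the projection of $\V$ onto the ball $\{\|X\|\le R\}$. The \emph{truncated} systems are obtained by writing $\pi X_{v+h}(t)$ instead of $X_{v+h}(t)$ in \eqref{eq:M} and \eqref{eq:C}.

\begin{lemma}\label{lem:trunc}
Every solution of \eqref{eq:M} or \eqref{eq:C} satisfies
\begin{equation}\label{eq:descent}
J(v+h)\le J(v)-\theta\|h\|_2^2 .
\end{equation}
If $R$ is an a priori radius, each system has the same solutions as its truncation.
\end{lemma}

\begin{proof}
By \eqref{eq:factor}, the integrand in Lemma~\ref{lem:incr} is at most $-\theta|h(t)|^2$. This proves \eqref{eq:descent}, and \eqref{eq:radius} then shows that $h$ solves the truncated system.

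Conversely, let $h$ solve the truncated system. Taking $u=v$ in \eqref{eq:radius} gives $\|X_0\|<R$. Suppose that $\|X_{v+h}\|$ reaches $R$, for the first time at $\tau$, and put $u=v+h\mathbf 1_{[0,\tau]}$. On $[0,\tau]$ we have $X_u=X_{v+h}=\pi X_{v+h}$, so Lemma~\ref{lem:incr} yields $J(u)\le J(v)-\theta\|u-v\|_2^2$. Hence $\|X_u(\tau)\|<R$, a contradiction.
\end{proof}

\subsection{Solvability of the updates}

In this section $v$, $\theta$ and an a priori radius $R$ are fixed. We shall use two further hypotheses.
\begin{itemize}
\item[(H4)] $H_{t,X}(w)$ is bounded below for $t\in[0,T]$, $\|X\|\le R$, $w\in E$.
\item[(H5)] For each $(t,X)$, the map $w\mapsto f(t,w,X)$ sends weakly convergent sequences to norm convergent ones. This is automatic if $\dim E<\infty$.
\end{itemize}
Under (H4) we choose $r>0$ such that
\begin{equation}\label{eq:r}
\theta r^2>\sup_{t,\ \|X\|\le R}\Big(H_{t,X}(v(t))-\inf_EH_{t,X}\Big).
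\end{equation}
Let $E_*$ be the completion of $E$ for the norm $|h|_*=(\sum_j4^{-j}h_j^2)^{1/2}$. The ball $K=\{h\in E:|h|\le r\}$ is compact in $E_*$, and convergence in $K$ for $|\cdot|_*$ is weak convergence in $E$. We always give $K$ this topology.

A \emph{regular family} is a family of nonempty sets $Z(t,X)\subset K$, defined for $t\in[0,T]$ and $\|X\|\le R$, with the following two properties.
\begin{itemize}
\item[(Z1)] For each continuous path $x$ in the ball of radius $R$, the set $\{(t,h):h\in Z(t,x(t))\}$ is Lebesgue$\,\otimes\,$Borel measurable.
\item[(Z2)] If $h\in Z(t,X)$ and $X_n\to X$, then $\operatorname{dist}_*(h,Z(t,X_n))\to0$.
\end{itemize}
The theorem is prepared by three lemmas. The first closes the loop for any regular family, and the other two supply regular families of roots. We need the following published results.
\begin{itemize}
\item[(S1)] A Lebesgue$\,\otimes\,$Borel measurable subset of $[0,T]\times K$ has a Lebesgue measurable projection on $[0,T]$. If all its sections are nonempty, it contains the graph of a measurable function \cite[Theorems III.22 and III.23]{CV}.
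\item[(S2)] A set $\mathcal N\subset L^1(0,T;E_*)$ is \emph{decomposable} if $h\mathbf 1_I+h'\mathbf 1_{I^c}\in\mathcal N$ for all $h,h'\in\mathcal N$ and all measurable $I$. A lower semicontinuous map from a separable metric space to the nonempty closed decomposable subsets of $L^1(0,T;E_*)$ has a continuous selection \cite[Theorem 3]{BC}.
\end{itemize}

\begin{lemma}\label{lem:loop}
Assume {\rm(H5)} and let $Z$ be a regular family. There is a measurable $h:[0,T]\to K$ such that, for almost every $t$, $h(t)$ belongs to the closure of $Z(t,\pi X_{v+h}(t))$.
\end{lemma}

\begin{proof}
Let $\mathcal X=C([0,T];\V)$, and let $\mathcal K\subset L^1(0,T;E_*)$ be the closed set of $K$-valued functions.

\emph{Step 1: the map $h\mapsto X_{v+h}$ is continuous from $\mathcal K$ to $\mathcal X$.} Gronwall's lemma gives
\[
\|X_{v+h_n}-X_{v+h}\|_{\mathcal X}\le C\int_0^T\|f(s,v+h_n,X_{v+h})-f(s,v+h,X_{v+h})\|\,ds .
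\]
By (H5) and dominated convergence, the right side tends to $0$ along any subsequence for which $h_n\to h$ almost everywhere. Continuity follows.

\emph{Step 2: its range is relatively compact.} This is a variant of the compactness phenomenon of \cite{BMS}. Put $\mathcal C_0=\{0\}$ and let $\mathcal C_{n+1}$ consist of the functions
\[
t\mapsto S(t,0)X_0+\int_0^tS(t,s)f\big(s,v(s)+h(s),x(s)\big)ds,\qquad h\in\mathcal K,\ x\in\mathcal C_n .
\]
The Picard iterates for \eqref{eq:mild} converge uniformly with respect to $h\in\mathcal K$. It is therefore enough to show that each $\mathcal C_n$ is relatively compact.

Suppose that $\mathcal C_n$ is. Its elements take their values in one compact set $\Gamma\subset\V$. By (H2) and (H5), the sets $D(s)=f(s,v(s)+K,\Gamma)$ are compact and uniformly bounded. Let $\Pi_N$ be finite rank orthogonal projections converging strongly to the identity. The functions $s\mapsto\max_{y\in D(s)}\|y-\Pi_Ny\|$ are measurable, uniformly bounded, and tend to $0$ pointwise, hence in $L^1$. So, up to an arbitrarily small uniform error, we may replace $f$ by $\Pi_Nf$ in the definition of $\mathcal C_{n+1}$. Now $\Pi_Nf$ takes its values in a finite-dimensional ball. For $y$ in that ball, $(t,s,y)\mapsto S(t,s)y$ is uniformly continuous with compact range. Ascoli's theorem applies, and $\mathcal C_{n+1}$ is totally bounded.

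\emph{Step 3: selection and fixed point.} For $x\in\mathcal X$, let $\mathcal N(x)\subset\mathcal K$ be the $L^1$ closure of the set of measurable selections of $t\mapsto Z(t,\pi x(t))$. It is closed and decomposable, and it is nonempty by (Z1) and (S1).

Let $x_n\to x$ and let $h$ be such a selection for $x$. The functions
\[
d_n(t)=\operatorname{dist}_*\big(h(t),Z(t,\pi x_n(t))\big)
\]
are bounded, are measurable by (S1), and tend to $0$ by (Z2). Again by (S1), there are selections $h_n$ for $x_n$ with $|h_n-h|_*<d_n+1/n$. Thus $h_n\to h$ in $L^1$. Since these $h$ are dense in $\mathcal N(x)$, the map $\mathcal N$ is lower semicontinuous.

By (S2), $\mathcal N$ has a continuous selection $\sigma$. By Steps 1 and 2 and Schauder's theorem, $x\mapsto X_{v+\sigma(x)}$ has a fixed point $x$. The function $h=\sigma(x)$ is an almost everywhere limit of selections of $Z(t,\pi x(t))$, and $x=X_{v+h}$.
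\end{proof}

\begin{lemma}\label{lem:coord}
Assume {\rm(H4)} and let $\eta>0$. Suppose that $\delta>0$, or that $\delta=0$ and each $H_{t,X}$ is real analytic on every line parallel to one of the $e_j$. Then there is a regular family such that every $h$ in the closure of $Z(t,X)$ satisfies $\Dc_j(h;t,X)=-\theta_jh_j$ with $\theta_j\in[\theta,\theta+\delta]$ for all $j$, and
\begin{equation}\label{eq:far}
H_{t,X}(v(t)+se_1)\ge H_{t,X}(v(t))-(\theta+\delta)s^2-\eta\qquad\text{whenever }|s|\ge|h_1| .
\end{equation}
\end{lemma}

\begin{proof}
Put $\bar\theta=\theta+\delta/2$. Given $t$, $X$ and $h_1,\dots,h_{j-1}$, define
\[
g_j(s)=\int_0^1\partial_jH_{t,X}(p_{j-1}+\lambda se_j)\,d\lambda+\bar\theta s .
\]
The $j$-th equation is equivalent to $|g_j(h_j)|\le\frac\delta2|h_j|$. Moreover
\begin{equation}\label{eq:sg}
s\,g_j(s)=H_{t,X}(p_{j-1}+se_j)-H_{t,X}(p_{j-1})+\bar\theta s^2,
\end{equation}
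so $g_j(s)$ has the sign of $s$ for large $|s|$. For $j=1$ this holds for $|s|\ge r$.

Call $s$ \emph{stable} for $g_j$ if
\[
|g_j(s)|<\tfrac\delta2|s|\qquad\text{or}\qquad g_j(s-u)\,g_j(s+u)<0\ \text{ for all small }u>0 .
\]
A stable point solves the $j$-th equation. We claim:
\begin{equation}\label{eq:ivt}
\text{if $g_j(a)g_j(b)<0$, there is a stable point between $a$ and $b$.}
\end{equation}
If $\delta=0$, then $g_j$ is analytic, so it has finitely many zeros between $a$ and $b$ and changes sign at one of them. If $\delta>0$, every zero other than $0$ is stable; and if $0$ is the only zero between $a$ and $b$, then $g_j$ changes sign there. This proves \eqref{eq:ivt}.

In particular, any finite list $h_1,\dots,h_N$ of successive stable points can be continued to all coordinates. By \eqref{eq:factor} and \eqref{eq:r},
\[
\theta\sum_{i\le j}h_i^2\le H_{t,X}(v(t))-H_{t,X}(p_j)<\theta r^2\qquad\text{for all }j,
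\]
so the result lies in $K$. We let $Z(t,X)$ be the set of $h\in K$ such that each $h_j$ is stable for $g_j$ and
\begin{equation}\label{eq:open}
\min_{|h_1|\le|s|\le r}s\,g_1(s)>-\eta .
\end{equation}

\emph{The set is nonempty.} If $\delta>0$, take for $h_1$ a zero of $g_1$ of largest modulus. If $\delta=0$, take a point of largest modulus at which $g_1$ changes sign. In both cases $h_1$ is stable and $s\,g_1(s)\ge0$ for $|s|\ge|h_1|$. Then continue the list.

\emph{Property (Z1).} Along a continuous path, $g_j(s)$ is measurable in $t$ and continuous in $(h,s)$. So is the left side of \eqref{eq:open}. The second alternative in the definition of stability means that for some $n$ and all $k\ge n$,
\[
\max_{1/k\le u\le1/n}g_j(s-u)\,g_j(s+u)<0 .
\]
The graph is thus obtained from measurable sets by countable operations.

\emph{Property (Z2).} Let $h\in Z(t,X)$ and $X_n\to X$. Suppose that stable points $h_i^n\to h_i$ have been found for $i<j$. The functions $g_j^n$ built from them and from $X_n$ converge pointwise to $g_j$. If $h_j$ satisfies the first alternative, it is stable for $g_j^n$ when $n$ is large. Otherwise, for each small $u$ and all large $n$, \eqref{eq:ivt} gives a stable point of $g^n_j$ in $(h_j-u,h_j+u)$. In both cases we obtain stable points $h_j^n\to h_j$. Inequality \eqref{eq:open} persists for large $n$, because its left side is continuous in $(X,h_1)$. Stopping at $j=N$ and continuing the lists arbitrarily, we get
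\[
\limsup_n\operatorname{dist}_*(h,Z(t,X_n))\le2^{1-N}r .
\]
We let $N\to\infty$; if $\dim E<\infty$, the induction already covers all coordinates.

Finally, the $j$-th equation involves only $h_1,\dots,h_j$, so it passes to the closure. So does the non-strict form of \eqref{eq:open}, which gives \eqref{eq:far} by \eqref{eq:sg}.
\end{proof}

The roots of the mean value equation are the critical points of a potential. With two controls they may fill curves, even for polynomial data. The next lemma shows that a stable one can still be found.

\begin{lemma}\label{lem:plane}
Let $\Phi$ be real analytic on $\R^2$ and let $D$ be a closed disc. Suppose that $\min_D\Phi$ or $\max_D\Phi$ is not attained on $\partial D$. Then $\Phi$ has a strict local extremum in the interior of $D$.
\end{lemma}

\begin{proof}
We use a classical fact: near each of its points, a level set of a nonconstant analytic function on $\R^2$ is homeomorphic to a star with an even number of arms, possibly zero (see \cite{Su}).

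Suppose that the conclusion fails. Call a closed Jordan domain $\Omega\subset D$ \emph{good} if $\min_\Omega\Phi$ or $\max_\Omega\Phi$ is not attained on $\partial\Omega$. Let $M$ be the set where that extremum is attained. It is compact, lies in the interior of $\Omega$, and consists of critical points. It has no isolated point, since such a point would be a strict local extremum. Hence $M$ is a finite graph whose vertices have degree at least two, and it contains a Jordan curve.

The closed domain $\Omega'$ bounded by this curve lies in the interior of $\Omega$. The function $\Phi$ is constant on $\partial\Omega'$ but, by analyticity, not on $\Omega'$. So $\Omega'$ is good.

Starting from $D$, we obtain nested domains whose boundaries are pairwise disjoint and consist of critical points. Let $p$ belong to all these domains. Every half-line issued from $p$ meets all the boundaries, so the derivative of $\Phi$ along it has infinitely many zeros in a bounded segment. Thus $\Phi$ is constant on every such half-line, hence on $\R^2$. This contradicts the hypothesis.
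\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Assume {\rm(H1)--(H3)}. Let $v$ be a control, let $\theta>0$ be arbitrary, and let $R$ be an a priori radius for $(v,\theta)$. The conditions on $H_{t,X}$ below are required for all $t$ and all $\|X\|\le R$.
\begin{enumerate}
\item Suppose that $\nabla_wF$ is Lipschitz in $X$ on bounded sets, uniformly in $t$, and that $H_{t,X}+\kappa|\cdot|^2$ is convex for a constant $\kappa<\theta$. Then \eqref{eq:M} has exactly one solution, which is the uniform limit of a Picard iteration.
\item Under {\rm(H4)} and {\rm(H5)}, system \eqref{eq:C} has a solution for every $\delta>0$.
\item Under {\rm(H4)} and {\rm(H5)}, system \eqref{eq:C} has a solution for $\delta=0$ if $H_{t,X}$ is real analytic on every line parallel to one of the $e_j$.
\item Under {\rm(H4)}, system \eqref{eq:M} has a solution if $\dim E\le2$ and $H_{t,X}$ is real analytic.
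\end{enumerate}
In items 2 and 3, for any $\eta>0$, the solution can be chosen to satisfy \eqref{eq:far} with $X=X_{v+h}(t)$ for almost every $t$. In all cases every solution satisfies \eqref{eq:descent}, and $h=0$ is a solution if and only if $\nabla J(v)=0$.
\end{theorem}

\begin{proof}
The last sentence follows from Lemma~\ref{lem:trunc} and from the definitions of $\Dm$ and $\Dc$ at $h=0$. Items 2 and 3, together with \eqref{eq:far}, follow from Lemmas~\ref{lem:coord}, \ref{lem:loop} and~\ref{lem:trunc}. For the other two items we introduce the $C^1$ potential
\[
\Phi_{t,X}(h)=\int_0^1\frac{H_{t,X}(v(t)+\lambda h)-H_{t,X}(v(t))}{\lambda}\,d\lambda+\frac\theta2|h|^2,
\]
whose gradient is $\Dm(h;t,X)+\theta h$.

\emph{Item 1.} Convexity gives
\[
\big(\nabla H_{t,X}(v+\lambda h)-\nabla H_{t,X}(v+\lambda h')\big)\cdot(h-h')\ge-2\kappa\lambda|h-h'|^2 .
\]
Integrating in $\lambda$, we see that $\nabla\Phi_{t,X}$ is strongly monotone with constant $\theta-\kappa$. So $\Phi_{t,X}$ has a single critical point $\hat h(t,X)$, its minimizer, and
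\begin{equation}\label{eq:hat}
|\hat h(t,X)|\le\frac{|\nabla H_{t,X}(v(t))|}{\theta-\kappa},\qquad
|\hat h(t,X)-\hat h(t,X')|\le\frac{C}{\theta-\kappa}\|X-X'\| .
\end{equation}
It is measurable in $t$, being the limit of the minimizers of $\Phi_{t,X}$ over the first $n$ points of a dense sequence.

Define $\mathcal Th(t)=\hat h(t,\pi X_{v+h}(t))$. All the functions $\mathcal Th$ lie in one ball of $L^\infty$. For $h,h'$ in that ball, \eqref{eq:hat} and Gronwall's lemma give
\[
|\mathcal Th(t)-\mathcal Th'(t)|\le C'\int_0^t|h-h'|\,ds .
\]
Hence $\mathcal T^n$ has Lipschitz constant at most $(C'T)^n/n!$. The iterates of $\mathcal T$ converge to its unique fixed point, and Lemma~\ref{lem:trunc} concludes.

\emph{Item 4.} The case $\dim E=1$ is contained in item 3, so let $E=\R^2$. The function $\Phi_{t,X}$ is analytic, since its gradient is an integral over $[0,1]$ of a function analytic in $(\lambda,h)$. Let $Z(t,X)$ be the set of its strict local extrema. By \eqref{eq:factor} and \eqref{eq:r}, we have $h\cdot\nabla\Phi_{t,X}(h)>0$ for $|h|\ge r$. Thus $Z(t,X)\subset K$, and the minimum over $K$ is not attained on $\partial K$. By Lemma~\ref{lem:plane}, $Z(t,X)$ is nonempty.

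A point $h$ is a strict local minimum exactly when, for some $n$ and all $k\ge n$,
\[
\min_{1/k\le|u|\le1/n}\big(\Phi_{t,X}(h+u)-\Phi_{t,X}(h)\big)>0 .
\]
Maxima are described in the same way, and (Z1) follows.

Let $h\in Z(t,X)$ and $X_n\to X$. Then $\Phi_{t,X_n}\to\Phi_{t,X}$ locally uniformly. On any small disc centred at $h$, the hypothesis of Lemma~\ref{lem:plane} holds for $\Phi_{t,X}$, hence for $\Phi_{t,X_n}$ when $n$ is large. That disc then meets $Z(t,X_n)$, which proves (Z2).

The closure of $Z(t,X)$ consists of critical points, so Lemmas~\ref{lem:loop} and~\ref{lem:trunc} give a solution of \eqref{eq:M}.
\end{proof}

\begin{rem}
In the present framework, the proof of item 1 contains the existence statement of \cite[Theorem 3.5]{ST}, without any a priori radius. Indeed, take $R=1+\max_t\|X_v(t)\|$. Bounded second derivatives give a finite $\kappa$, and for large $\theta$ the first bound in \eqref{eq:hat} keeps the state inside the ball. When an a priori radius is available, the unspecified threshold $\theta^\star$ is replaced by $\kappa$. Items 2 to 4 need no threshold, but they assert existence only, and their proof is not constructive.
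\end{rem}

\begin{rem}
Hypothesis (H4) cannot simply be dropped. For $A_0=A_1=0$, $B=0$, $G=0$, $F=w+w^3$ and $v=0$, the update reads $1+h^2+\theta h=0$. It has no real root if $\theta<2$.
\end{rem}

\subsection{Limits of solvability}

We now show that the bound on $\theta$ in item 1, the analyticity in items 3 and 4, and the dimension in item 4 cannot be dispensed with. In the examples, the update equation has a root for every frozen state; it is the coupling with the state equation that fails. Two lemmas are needed.

\begin{lemma}\label{lem:rough}
There is a continuous $\omega:[0,2]\to[-\frac1{10},\frac1{10}]$ such that $\{t\in I:\omega(t)=g(t)\}$ is a null set for every interval $I\subset[0,2]$ and every Lipschitz function $g$ on $I$.
\end{lemma}

\begin{proof}
For a Brownian motion $\beta$, the set
\[
E_n=\{t\in[0,2]:|\beta(t+2^{-n})-\beta(t)|\le2^{-3n/4}\}
\]
has expected measure at most $2^{1-n/4}$. Hence there is a continuous path for which $|E_n|\to0$. If this path equals a Lipschitz function on a measurable set $N$, then $N\cap(N-2^{-n})\subset E_n$ for large $n$. The measure of the left side tends to $|N|$, so $|N|=0$. Take for $\omega$ a small multiple of this path.
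\end{proof}

Fix an odd $C^\infty$ function $d$ which vanishes on $[0,1]$, is positive on $(1,\infty)$, is convex on $[0,\infty)$, and has slope $2$ on $[2,\infty)$.

\begin{lemma}\label{lem:three}
Let $m=1$ or $m\ge3$. There are $C^\infty$ functions $\Psi,Q_0,Q_1,Q_2$ on $\R^m$, analytic if $m\ge3$, a number $\eps_0>0$, and pairwise disjoint compact sets $C_0,C_1,C_2$ such that:
\begin{enumerate}
\item for $0<\eps\le\eps_0$, all the critical points of $\Psi+\eps Q_j$ lie in $C_j$;
\item $w\cdot\nabla\Psi$ has bounded Hessian and is at least $|w|^2-C$, and each $w\cdot\nabla Q_j$ is bounded together with its derivatives.
\end{enumerate}
\end{lemma}

\begin{proof}
For $m=1$, take $\Psi'=d$ and $Q_j(w)=-e^{-(w-a_j)^2}$ with $a_j=j-1$. Then $\Psi'+\eps Q_j'$ has the sign of $w-a_j$, and $C_j=\{a_j\}$ works.

For $m=3$, write $w=(x,y,z)$ and set
\[
P=|w|^4+z^2-x^2-y^2,\qquad\Psi=(1+P^2)^{1/4},\qquad Q_0=e^{-|w|^2}(x+z+z^2).
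\]
At infinity, the derivatives of $\Psi$ of order $k$ are $O(|w|^{2-k})$, and $w\cdot\nabla\Psi\sim2|w|^2$. This gives the second property. It also shows that the critical points of $\Psi+\eps Q_0$ stay in a ball $\{|w|\le r_1\}$ for $\eps\le1$. Since
\[
(x\partial_y-y\partial_x)(\Psi+\eps Q_0)=-\eps\,y\,e^{-|w|^2},
\]
they lie in the plane $y=0$.

We claim that they satisfy $|x|\ge r_0$ for some $r_0>0$ and all small $\eps>0$. Otherwise, along a sequence $\eps\to0^+$, some of them converge to a critical point of $\Psi$ on the $z$-axis. There $P=z^4+z^2$, so this limit is the origin. The equation for critical points is
\[
\tfrac12(1+P^2)^{-3/4}\,P\,\nabla P=-\eps\nabla Q_0,
\]
and $\nabla Q_0(0)=(1,0,1)$. Hence, near the origin,
\[
\nabla P=\mu\nabla Q_0\qquad\text{for some $\mu$ with }\mu P<0 .
\]
As $|\nabla P|\sim2|w|$, the numbers $|\mu|$ and $|w|$ are of the same order. The first and third components give
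\[
-2x=\mu+O(|\mu|^3),\qquad 2z=\mu(1+2z)+O(|\mu|^3)=\mu+\mu^2+O(|\mu|^3).
\]
Therefore $P=z^2-x^2+O(\mu^4)=\mu^3/2+O(\mu^4)$, and $\mu P>0$ for small $\mu\ne0$. This contradiction proves the claim.

Put $C_0=\{y=0,\ |x|\ge r_0,\ |w|\le r_1\}$. Obtain $Q_j$ and $C_j$ by rotating $Q_0$ and $C_0$ through the angle $2\pi j/3$ about the $z$-axis. The function $\Psi$ is invariant under these rotations. The three planes meet only on the axis, so the $C_j$ are disjoint.

For $m>3$, add the squares of the remaining variables to $\Psi$ and keep the same $Q_j$.
\end{proof}

\begin{theorem}\label{thm:sharp}
Each of the following situations occurs with $v=0$.
\begin{enumerate}
\item $E=\R$, $H_{t,X}+|\cdot|^2$ is convex, and \eqref{eq:M} has no solution for $\theta=1$.
\item $E=\R$, and \eqref{eq:M} has no solution for any $\theta\in(0,1]$.
\item $E=\R^m$ with any given $m\ge3$, the data are analytic in $w$, and \eqref{eq:M} has no solution for any $\theta\in(0,1]$.
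\end{enumerate}
In each case $\dim\V\le3$, the states are bounded independently of the control, and {\rm(H1)--(H5)} hold. The data are piecewise continuous in $t$ and $C^\infty$ in $(w,X)$, with second derivatives in $w$ bounded for bounded $X$.
\end{theorem}

\begin{proof}
We take $A_0=A_1=0$, $G=0$ and $X_0=0$. In each example $\nabla_XF(t,0,X_v(t))=0$, so that $Y_v=0$ and $H_{t,X}(w)=F(t,w,X)$. We write $w(t)$ for a supposed solution.

\emph{Item 1.} The mechanism is that of the classical chattering examples. Let $T=1$, and let $b$ be smooth, supported in $[-1,1]$, with $b(0)=1$. Consider
\[
\dot X_1=\arctan w,\qquad\dot X_2=b(w),\qquad F=w\,d(w)-w^2+\sigma w,\qquad\sigma=X_1-\omega(t)X_2 .
\]
The function $w\,d(w)$ is convex, and the other required properties are clear. For $\theta=1$ the update is $d(w)+\sigma=0$. So wherever $\sigma\ne0$, we have $|w|>1$ and $w\sigma<0$.

On the open set $\{X_2\ne0\}$ the ratio $X_1/X_2$ is locally Lipschitz. By Lemma~\ref{lem:rough}, $\sigma\ne0$ almost everywhere on this set, and there $\dot X_2=0$. Thus $X_2\dot X_2=0$ almost everywhere and $X_2\equiv0$. Then $\sigma=X_1$, so $X_1\dot X_1\le0$ and $X_1\equiv0$. This forces $w=0$ almost everywhere, whence $\dot X_2=1$, a contradiction.

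\emph{Items 2 and 3.} Let $T=2$ and $X=(\zeta,\xi)\in\C\times\R$. The first half of the time interval stores the value of $\theta$ in $\xi$, and the second half traps $\zeta$. Besides the objects of Lemma~\ref{lem:three}, we choose:
\begin{itemize}
\item a real trigonometric polynomial $q$ on $\R^m$, of large period, with $|q-2\pi j/3|\le1/10$ on $C_j$ (Stone--Weierstrass);
\item $C^\infty$ functions $\varphi_j:\C\to[0,\eps_0]$ that are positive exactly on the disjoint sectors $\Sigma_j=\{0<|\zeta|<1,\ |\arg\zeta-2\pi j/3|<\pi/3\}$;
\item a $C^\infty$ convex function $\chi$ on $\R$, equal to $\cot\xi-1$ on $[\arctan\frac12,\frac\pi4]$.
\end{itemize}
For $t\in[0,1)$, set
\[
\dot\zeta=0,\qquad\dot\xi=\arctan w_1,\qquad F=|w|^2-w_1 .
\]
For $t\in[1,2]$, set $\dot\zeta=-e^{iq(w)}$, $\dot\xi=0$, and
\begin{gather*}
F=\Lambda\,w\cdot\nabla_wU-\chi(\xi)|w|^2-\Lambda'\big|\zeta+(t-1)e^{iq(0)}\big|^2,\\
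U(t,\zeta,w)=\Psi(w)+\sum_{j=0}^2\varphi_j\big(e^{i\omega(t)}\zeta\big)Q_j(w).
\end{gather*}
All states satisfy $|\zeta|\le1$ and $|\xi|\le\pi/2$, so $R=2$ is an a priori radius. We take $\Lambda>\max_{[-2,2]}|\chi|$, which gives (H4). The first term of $F$ has a bounded Hessian in $\zeta$, so $F$ is concave in $X$ for $\Lambda'$ large. For $v=0$ we have $\zeta(t)=-(t-1)e^{iq(0)}$ on $[1,2]$, so $Y_v=0$ as announced.

Let $\theta\in(0,1]$. On $[0,1)$ the update gives $w=e_1/(1+\theta)$. Hence $\xi=\arctan\frac1{1+\theta}$ and $\chi(\xi)=\theta$ on $[1,2]$. The gradient of $w\cdot\nabla_wU$ at the point $\lambda w$ equals $\frac{d}{d\lambda}\big[\lambda\,\nabla_wU(t,\zeta,\lambda w)\big]$. Consequently, on $[1,2]$,
\[
0=\Dm+\theta w=\Lambda\nabla_wU-\chi(\xi)w+\theta w=\Lambda\nabla_wU .
\]

For $1<t<2$ we have $|\zeta(t)|<1$. Where $\zeta\ne0$, its argument is locally Lipschitz. By Lemma~\ref{lem:rough}, for almost every such $t$ the point $e^{i\omega(t)}\zeta(t)$ avoids the three boundary rays, and so lies in some $\Sigma_j$. Then $w(t)\in C_j$ by Lemma~\ref{lem:three}. The angle between $\zeta(t)$ and $e^{iq(w(t))}$ is therefore at most $\pi/3+1/5<\pi/2$. It follows that $\frac{d}{dt}|\zeta|^2\le0$ almost everywhere. Since $\zeta(1)=0$, we get $\zeta\equiv0$, which contradicts $|\dot\zeta|=1$.
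\end{proof}

\begin{rem}
For the problem of item 3, Theorem~\ref{thm:main} solves \eqref{eq:C} with $\delta=0$ for every $\theta>0$. With three or more controls, the choice of the factorization can thus decide whether the algorithm is defined.
\end{rem}

\subsection{Behavior of the iterates}

In the regime of item 1 of Theorem~\ref{thm:main}, uniqueness forces the algorithm to remain at any critical point, even one that violates the Pontryagin principle. Small values of $\theta$ remove this obstruction. For $\rho>0$ we measure the violation by
\[
\mathcal D_\rho(v)=\int_0^T\Big[H(t,X_v,Y_v,v(t))-\min_{|w-v(t)|\le\rho}H(t,X_v,Y_v,w)\Big]dt .
\]
The Pontryagin minimum condition holds exactly when $\mathcal D_\rho(v)=0$ for all $\rho$. Let $\mathcal U=\{v:J(v)\le J(v^0)\}$. We make the following assumption.
\begin{itemize}
\item[(H6)] $E=\R^m$, $J$ is bounded below, $\mathcal U$ is bounded in $L^2$, and $v\mapsto(X_v,Y_v)$ is Lipschitz from $(\mathcal U,\|\cdot\|_2)$ to $C([0,T];\V\times\V)$. There is $R>\sup_{v\in\mathcal U,\,t}\max(\|X_v(t)\|,\|Y_v(t)\|)$ such that, for states and adjoint states of norm at most $R$, $H$ is bounded below and
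\begin{multline*}
|\nabla_wH(t,X,Y,w)-\nabla_wH(t,X',Y',w')|\\
\le L|w-w'|+L(1+|w|)\big(\|X-X'\|+\|Y-Y'\|\big).
\end{multline*}
\end{itemize}
This $R$ is an a priori radius for all $v\in\mathcal U$ and all $\theta>0$. By Theorem~\ref{thm:main}, Algorithm~\ref{algo} can then be continued indefinitely with \eqref{eq:C} and \eqref{eq:far}, for any positive $\theta_k$ and $\delta_k$. In the analytic case $\delta_k=0$ is allowed as well.

For $\eps\in(0,1]$, fix an $\eps$-net $u_0,\dots,u_{M-1}$ of the unit sphere of $\R^m$ with $M\le c_m\eps^{1-m}$, and extend it periodically in the index. Changing direction from one step to the next is an idea borrowed from the randomized Itoh--Abe method (see \cite{ERRS}).

\begin{theorem}\label{thm:iter}
Assume {\rm(H1)--(H3)} and {\rm(H6)}, and let $(v^k)$ be produced by Algorithm~\ref{algo}.
\begin{enumerate}
\item If $\theta_k+\delta_k$ is bounded, then $\sum_k\theta_k\|\nabla J(v^k)\|_2^2<\infty$. In particular $\nabla J(v^k)\to0$ in $L^2$ when $\theta_k$ is any positive constant.
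\item Suppose that step $k$ uses \eqref{eq:C} with $\theta_k=\eps$ and $\delta_k\le\eps$, in a basis with $e_1=u_k$, and that its solution satisfies \eqref{eq:far} with $\eta=\eps$. Then for each $\rho>0$ there is a constant $C$, independent of $\eps$, such that
\[
\mathcal D_\rho(v^k)\le C\eps\qquad\text{for some }k\le C\eps^{-2m-1}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Write $H^k=H(t,X_{v^{k+1}}(t),Y_{v^k}(t),\cdot)$ and $J_0=J(v^0)-\inf J$. By \eqref{eq:descent},
\begin{equation}\label{eq:sum}
\sum_k\theta_k\|h^k\|_2^2\le J_0 .
\end{equation}

\emph{Item 1.} Each coordinate of $\Dm$ or $\Dc$ differs from the same coordinate of $\nabla H^k(v^k)$ by at most $L|h^k|$. Hence $|\nabla H^k(v^k)|\le(\theta_k+\delta_k+L\sqrt m)|h^k|$. Replacing $X_{v^{k+1}}$ by $X_{v^k}$ changes this gradient by at most $C(1+|v^k|)\|h^k\|_2$. So $\|\nabla J(v^k)\|_2\le C\|h^k\|_2$, and \eqref{eq:sum} concludes.

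\emph{Item 2.} The first equation of \eqref{eq:C} at step $i$ gives
\[
|\nabla H^i(v^i)\cdot u_i|\le(2+L/2)|h^i_1| .
\]
We use Taylor's formula for $|s|<|h_1^i|$ and \eqref{eq:far} for $|s|\ge|h^i_1|$. For almost every $t$ and all $s\in\R$, we obtain
\begin{equation}\label{eq:line}
H^i(v^i+su_i)-H^i(v^i)\ge-\eps(1+2s^2)-(2+L)|h^i|^2 .
\end{equation}

Consider the first $n=\lceil M\eps^{-3}\rceil$ blocks of $M$ consecutive steps; together they contain at most $C\eps^{-2m-1}$ steps. By \eqref{eq:sum}, one block $I$ satisfies $\sum_{i\in I}\|h^i\|_2^2\le J_0\eps^2/M$. By the Cauchy--Schwarz inequality, the function $a=\sum_{i\in I}|h^i|$ has $\|a\|_2\le\sqrt{J_0}\,\eps$.

Let $k$ be the first index of $I$, and put $\bar H=H(t,X_{v^k}(t),Y_{v^k}(t),\cdot)$. For $i\in I$,
\[
|v^i-v^k|\le a,\qquad\|X_{v^{i+1}}-X_{v^k}\|+\|Y_{v^i}-Y_{v^k}\|\le C\eps .
\]
Given a unit vector $u$ and $|s|\le\rho$, choose $i\in I$ with $|u-u_i|\le\eps$. Write $\bar H(v^k+su)-\bar H(v^k)$ and the left side of \eqref{eq:line} as integrals of gradients along segments. By (H6) and the bound $|\nabla\bar H(w)|\le C(1+|w|)$, they differ by at most $C\big(\eps(1+|v^k|)+a\big)$. The integrand of $\mathcal D_\rho(v^k)$ is therefore at most $C\big(\eps(1+|v^k|)+a+a^2\big)$, and its integral is $O(\eps)$.
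\end{proof}

\begin{rem}
Methods that minimize an augmented Hamiltonian over the whole control set also aim at the Pontryagin condition; see \cite{Bo}. We do not claim a better rate than theirs. Item 2 shows that the condition is within reach of the monotonic update itself, which involves only scalar equations.
\end{rem}

\section{Examples}\label{sec:ex}

In both examples $\mathsf H_0$ is a self-adjoint operator on a complex separable Hilbert space, and the coupling operators are bounded and self-adjoint. We take $\|X_0\|=1$ and $G(X)=-\langle X,OX\rangle$ with $O\ge0$ bounded. The norm of the state is conserved, so every $R>1$ is an a priori radius, and $\|Y_v(t)\|\le2\|O\|$.

\subsection{(I): Polynomial interaction with the field}

\subsubsection{Setting}
Polarizability effects lead to a Hamiltonian that is polynomial in the $m$ field amplitudes. As in \cite{LTTS}, we use a penalty of higher degree than the interaction:
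\[
i\partial_tX=\Big(\mathsf H_0+\sum_{|\gamma|<2n}v(t)^\gamma\mu_\gamma\Big)X,\qquad F=\alpha(t)|w|^{2n}.
\]
Here $\gamma$ is a multi-index, and $\alpha$ is measurable, bounded, and bounded away from $0$.

\subsubsection{Application of the results}
The function $H_{t,X}$ equals $\alpha(t)|w|^{2n}$ plus a polynomial of lower degree with bounded coefficients. It is analytic and satisfies (H4). For any sequence $\theta_k>0$, Algorithm~\ref{algo} can therefore be continued indefinitely, and is monotonic:
\begin{itemize}
\item with \eqref{eq:C} and $\delta_k=0$, for any number of fields;
\item with \eqref{eq:M}, for one or two fields.
\end{itemize}
For $n\ge2$ the second derivatives in $w$ are unbounded, so this model lies outside the hypotheses of \cite[Theorem 3.5]{ST}.

The two-field model of \cite[Section 4.3]{ST} has a cubic interaction and a quadratic penalty, and does not satisfy (H4) in general. Once any positive multiple of $|w|^4$ is added to its cost, both updates are solvable for every $\theta>0$.

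\subsection{(II): Control by phases}

\subsubsection{Setting}
If the amplitudes are fixed and the phases are controlled, one obtains
\[
i\partial_tX=\Big(\mathsf H_0+\sum_{j=1}^m\big(\mu_j\cos v_j(t)+\nu_j\sin v_j(t)\big)\Big)X,\qquad F=\alpha|w|^2,\quad\alpha>0 .
\]

\subsubsection{Application of the results}
Put $\beta=\max_j(\|\mu_j\|^2+\|\nu_j\|^2)^{1/2}$. Then
\[
H_{t,X}(w)=\alpha|w|^2+\sum_j(a_j\cos w_j+b_j\sin w_j),\qquad(a_j^2+b_j^2)^{1/2}\le2R\|O\|\beta .
\]
\begin{itemize}
\item We may take $\kappa=R\|O\|\beta-\alpha$ with $R$ close to $1$. So \eqref{eq:M} has a unique solution for all $\theta>\max(0,\|O\|\beta-\alpha)$. This bound depends neither on $T$ nor on $v$.
\item The Hamiltonian is a sum of functions of one coordinate, so $\Dm=\Dc$ in the canonical basis. By item 3 of Theorem~\ref{thm:main}, \eqref{eq:M} has a solution for every $\theta>0$ and every $m$.
\item We have $J(v)\ge\alpha\|v\|_2^2-\|O\|$, and Duhamel's formula shows that $X_v$ and $Y_v$ are Lipschitz in $v$ for the $L^2$ norm. Hence (H6) holds, and Theorem~\ref{thm:iter} applies from any initial control, even though $H_{t,X}$ may have many local minima when $\alpha$ is small.
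\end{itemize}

\section{Conclusion}

For bounded control operators and a priori bounded states, we have examined when a monotonic algorithm needs a large parameter. Under a Lipschitz condition, the update exists and is unique above the semiconvexity constant of the Hamiltonian, and this bound cannot be lowered in general. For finitely many controls and a Hamiltonian bounded below, the coordinatewise update exists for every $\theta>0$, provided that the data are analytic in the control or that the parameter may vary slightly. For the mean value update, analyticity suffices with one or two controls and does not suffice with three or more.

We have not proved convergence of the whole sequence of controls. Another open point is to design a time discretization that provably approximates the solutions found for small $\theta$.

\end{document}
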